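\documentclass[12pt,english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Critical Radius for Uniform Consistency in Autoregressive Processes with Constrained Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether an infinite order autoregression can be estimated uniformly over all stationary models with coefficients in an ellipsoid $\sum_k\lambda_k^2\varphi_k^2\le B^2$, where $\lambda_k\asymp k^\lambda$ and $\lambda>1/2$. The answer changes at an explicit radius $B_*$, which equals $\sqrt6/\pi$ when $\lambda_k=k$. If $B<B_*$, constrained least squares attains the minimax squared error $n^{-2\lambda/(2\lambda+1)}$, however close the roots are to the unit circle. If $B>B_*$, not even the first coefficient has a uniformly consistent estimator. In the latter case, suppose that the autoregressive transfer function has modulus at least $\eta$. When $\eta\ge n^{-\kappa}$ with $\kappa<\lambda$, we find the exact minimax rate for the conditional mean: $n$ is replaced by $n\eta^{1/\lambda}\ln(1/\eta)$. When $\eta=n^{-\kappa}$ with $\kappa>\lambda$, we construct well separated models whose samples have the same distribution.

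\textbf{Key Words:} ellipsoid, minimax lower bound, ridge regression, uniform consistency, unit root.
\end{abstract}

\section{Introduction}

A decay constraint on the coefficients makes it possible to fit an autoregression with as many lags as equations. Sancetta (2017) studies least squares with the coefficients restricted to an ellipsoid of radius $B$ and smoothness $\lambda>1/2$. For each fixed stationary model and enough lags, he obtains a squared Euclidean error of order $n^{-2\lambda/(2\lambda+1)+\epsilon}$. His argument rests on compactness of the ellipsoid, and the value of $B$ plays no role in it. Compactness suggests that the result could be made uniform over the ellipsoid. This matters for persistent data, where asymptotics for a fixed model are often a poor guide.

Here, we determine how far such an improvement can go. There is a critical radius $B_*$. Below it, the rate holds uniformly, without the $\epsilon$, and is optimal. Above it, no estimator is uniformly consistent. In general, $B_*$ is not the radius at which unit roots appear: for $\lambda>3/2$ it is strictly larger. Above $B_*$ we also find how far the transfer function must stay from zero, and the exact cost of letting it approach zero.

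Away from unit roots, the rate $n^{-2\lambda/(2\lambda+1)}$ is the familiar one for ellipsoids (e.g., Tsybakov, 2009). For a fixed stable system, it follows from the bounds on sieve least squares in Liu et al.\ (2026). Goldenshluger and Zeevi (2001) give nonasymptotic bounds over classes whose transfer functions are bounded above and below by fixed constants. Near unit roots, Mikusheva (2007) obtains uniform inference in finite order models with one persistent root, and Ing et al.\ (2010) study infinite order models with a fixed order of integration. Simchowitz et al.\ (2018) and Y\"uksel et al.\ (2025) give error bounds that need no mixing. The latter allow many lags. They start the process at zero, and their bound involves the logarithm of a condition number of the system. The closest negative results are those of P\"otscher (2002), who shows that quantities such as the spectral density at zero and measures of persistence cannot be estimated uniformly over commonly used classes. Our negative results concern a single coefficient, under a compact constraint of arbitrary polynomial smoothness. We are not aware of an earlier result in which the radius decides whether uniform consistency is possible, or of a sharp rate in terms of the distance from a unit root for these classes.

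Section \ref{S_method} defines the critical radius and states the results. Section \ref{S_example} gives some of its values, and Section \ref{S_remarks} discusses the cases that are not covered. Section \ref{S_proofs} contains the proofs.

\section{Model and Estimation Method\label{S_method}}

Consider the process
\begin{equation}
Y_t=X_t(\varphi)+\varepsilon_t,\qquad X_t(b):=\sum_{k=1}^\infty b_kY_{t-k}.\label{EQ_model}
\end{equation}
Fix a positive nondecreasing sequence $\lambda_k\asymp k^\lambda$ with $\lambda>1/2$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to multiplicative constants. Let
\[
|b|_\cE^2:=\sum_{k=1}^\infty\lambda_k^2|b_k|^2,\qquad \cE(B):=\{b\in\mathbb R^\infty:|b|_\cE\le B\},
\]
and let $\cE_K(B)$ consist of the elements of $\cE(B)$ that vanish beyond lag $K$. We identify a sequence with its power series, so that $\varphi(z)=\sum_{k\ge1}\varphi_kz^k$, and we write $a:=1-\varphi$ for the transfer function. The Euclidean norm of the coefficients is $|\cdot|_2$. Note that $|\cdot|_\cE$ ignores the constant term, so $|a|_\cE=|\varphi|_\cE$.

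\begin{condition}\label{C_model}
We have $\varphi\in\cE(B)$ and $a(z)\ne0$ for $|z|\le1$, and $(Y_t)_{t\in\mathbb Z}$ is the stationary solution of (\ref{EQ_model}). The innovations are i.i.d.\ with mean zero, variance $\sigma^2\in[1/2,1]$ and $\E\varepsilon_t^4\le\mu_4$, where $\mu_4\ge3$ is fixed.
\end{condition}

This is Condition 1 in Sancetta (2017), with the radius and the moment bounds made explicit. Let $\cM(B)$ be the class of models that satisfy it. Let $\cM(B,\eta)$ be the subclass in which $|a(z)|\ge\eta$ for $|z|\le1$. We call $\eta$ the margin.

The critical radius is defined by
\begin{equation}
\frac1{B_*^2}:=\min\left\{\sum_{k=1}^\infty\frac{P(k)^2}{\lambda_k^2}:\ P\text{ is a real polynomial and }P(0)=1\right\}.\label{EQ_radius}
\end{equation}
The sum is finite exactly when $\deg P<m:=\lceil\lambda-1/2\rceil$. Hence, $B_*^2$ is the top left entry of the inverse of the $m\times m$ matrix $(\sum_kk^{i+j}\lambda_k^{-2})_{0\le i,j<m}$. Elements of the ellipsoid have $m-1$ continuous derivatives on the unit circle. The next lemma explains the definition.

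\begin{lemma}\label{L_radius}
If $|\varphi|_\cE<B_*$, then $a$ and its first $m-1$ derivatives have no common zero on the unit circle. If $B>B_*$, then for every integer $J\ge1$ there is a real polynomial $g$, with $g(0)=1$ and no zeros in $|z|\le1$, such that $|(1-z)^Jg|_\cE<B$.
\end{lemma}

In words, once the ellipsoid has room for a unit root of order $m$ in its interior, it has room for unit roots of every order.

\subsection{Estimation and Uniform Consistency}

The sample is $Y_{1-n},\dots,Y_n$, and we fit $K=n$ lags. Fix any $\bar B>B$. The constrained and penalized estimators of Sancetta (2017) are
\begin{align*}
b_n&:=\arg\min_{b\in\cE_n(\bar B)}\frac1n\sum_{t=1}^n(Y_t-X_t(b))^2,\\
b_{n,\tau}&:=\arg\min_{b\in\mathbb R^n}\frac1n\sum_{t=1}^n(Y_t-X_t(b))^2+\tau|b|_\cE^2.
\end{align*}
We use two losses. The first is $|\hat\varphi-\varphi|_2^2$. The second is the error in the conditional mean,
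\[
R_n:=\frac1n\sum_{t=1}^n\big(\hat X_t-X_t(\varphi)\big)^2.
\]
For an estimator $\hat\varphi$ we set $\hat X_t=X_t(\hat\varphi)$. In lower bounds, the $\hat X_t$'s can be any functions of the sample.

We say that $r_n$ is the minimax rate over a class if two statements hold. First, some estimator has loss $O_p(r_n)$ uniformly over the class. Second, there is a $c>0$ such that, for all large $n$, every estimator has loss at least $cr_n$ with probability at least $1/2$ under some model of the class with $N(0,1)$ innovations. Put $\gamma:=2\lambda/(2\lambda+1)$.

\begin{theorem}\label{T_main}
Let $B_*$ be as in (\ref{EQ_radius}).
\begin{enumerate}
\item (Below the Critical Radius) If $0<B<B_*$, the minimax rate over $\cM(B)$ is $n^{-\gamma}$ for both losses. It is attained by $b_n$, and by $b_{n,\tau}$ with $\tau=n^{-\gamma}$.

\item (Above the Critical Radius) If $B>B_*$, there is a $c>0$ such that, for every $n$ and every estimator $\hat\varphi_1$ of the first coefficient,
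\[
\sup_{\cM(B)}\Pr\left(|\hat\varphi_1-\varphi_1|\ge c\right)\ge1/2.
\]
Moreover, $\sup_{\cM(B)}\E\,\mathrm{Var}(Y_{n+1}|Y_{1-n},\dots,Y_n)=\infty$. Both statements hold even if the supremum is restricted to finite order models with $N(0,1)$ innovations.

\item (Exact Cost of a Small Margin) Let $B>B_*$, $\kappa<\lambda$ and $n^{-\kappa}\le\eta=\eta_n\le1/2$. The minimax rate for $R_n$ over $\cM(B,\eta)$ is
\[
r_n(\eta):=\left(n\,\eta^{1/\lambda}\ln\frac1\eta\right)^{-\gamma}.
\]
It is attained by $b_n$, and by $b_{n,\tau}$ with $\tau=r_n(\eta)$. The squared Euclidean error of these estimators is also uniformly $O_p(r_n(\eta))$.

\item (Identical Samples) Let $B>B_*$ and $\kappa>\lambda$. There is a $c>0$ such that, for all large $n$, $\cM(B,n^{-\kappa})$ contains two Gaussian models under which the sample has exactly the same distribution, while their first coefficients differ by at least $c$, and so do their innovation variances.
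\end{enumerate}
\end{theorem}

Point 1 needs no margin and no bound on the variance of $Y_t$. For $\lambda\le3/2$ a margin is automatic, because $|a|\ge1-B/B_*$. For $\lambda>3/2$ and $B$ close to $B_*$, the class contains processes that are arbitrarily close to being integrated. These do not affect the rate, even by a logarithm.

Point 2 shows that, for $B>B_*$, the consistency results in Sancetta (2017) cannot be made uniform by any choice of estimator. This applies to both $|\cdot|_2$ and $|\cdot|_\cE$, as each dominates the error in the first coefficient up to a constant.

Point 3 identifies $n\eta^{1/\lambda}\ln(1/\eta)$ as the effective sample size. The constrained estimator does not use $\eta$. Hence, one estimator is rate optimal for $R_n$ on both sides of $B_*$ and for all the margins considered. The logarithm has a simple source. Since $\ln|a|$ integrates to zero and $|a|$ is bounded, $|a|$ can be of order $\eta$ only on a set of frequencies of measure $O(1/\ln(1/\eta))$. The lower bound shows that an arc of this length is available as soon as $B$ exceeds $B_*$.

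Point 4 shows that the restriction $\kappa<\lambda$ in Point 3 cannot be relaxed beyond the endpoint.

\begin{corollary}\label{C_margin}
Let $B>B_*$. For either loss, $b_n$ is uniformly consistent over $\cM(B,n^{-\kappa})$ if $0<\kappa<\lambda$, and no estimator is uniformly consistent if $\kappa>\lambda$.
\end{corollary}

\subsection{Application to Forecasting}

Sancetta (2017) applies his results to the convergence of $\max_{t\le n}|X_t(b_{n,\tau})-X_t(\varphi)|$. This maximum is at least $R_n^{1/2}$. Hence, when $B>B_*$, neither this convergence nor its analogue for any other procedure can be uniform over $\cM(B)$, even with Gaussian innovations. The second statement in Point 2 adds that knowledge of $\varphi$ would not give uniformly good forecasts from a finite past.

\section{Numerical Example\label{S_example}}

By the Cauchy-Schwarz inequality, the smallest radius that allows a unit root is $B_0:=(\sum_k\lambda_k^{-2})^{-1/2}$. If $\lambda\le3/2$, then $B_*=B_0$. If $\lambda>3/2$, the choice $P(k)=1-\epsilon k$ in (\ref{EQ_radius}), with small $\epsilon>0$, shows that $B_*>B_0$. For $\lambda_k=k^\lambda$ and $3/2<\lambda\le5/2$, in terms of the Riemann zeta function,
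\[
B_*^2=\frac{\zeta(2\lambda-2)}{\zeta(2\lambda)\zeta(2\lambda-2)-\zeta(2\lambda-1)^2}.
\]
Some values for $\lambda_k=k^\lambda$ are as follows.
\begin{center}
\begin{tabular}{cccccc}
$\lambda$ & 0.501 & 1 & 1.5 & 2 & 2.5\\\hline
$B_0$ & 0.045 & 0.780 & 0.912 & 0.961 & 0.982\\
$B_*$ & 0.045 & 0.780 & 0.912 & 2.215 & 4.003
\end{tabular}
\end{center}
The smallest ellipsoid that contains every stationary AR(1) has $B=1$. It falls under Point 2 when $\lambda=1$ and under Point 1 when $\lambda=2$.

\section{Further Remarks\label{S_remarks}}

We do not treat the boundary cases $B=B_*$ and $\kappa=\lambda$. In Point 3, the rate is shown to be exact for $R_n$. For the Euclidean loss we only claim the upper bound and the threshold in Corollary \ref{C_margin}. The loss $R_n$ is an in-sample loss, and we do not give rates for out-of-sample forecasts. Finally, Point 4 uses the fact that $\sigma^2$ is unknown. All the other lower bounds in the theorem hold with a known innovation distribution.

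\section{Proofs\label{S_proofs}}

On the unit circle we write $z=e^{i\omega}$ with $|\omega|\le\pi$, $\partial:=d/d\omega$, and $\int g:=(2\pi)^{-1}\int_{-\pi}^\pi g\,d\omega$. The lag operator is $L$. The spectral density is $f:=\sigma^2|a|^{-2}$, so that $\E X_t^2(b)=\int|b|^2f$. As $\sum_k|\varphi_k|\lesssim1$ on $\cE(B)$, we have $f\ge c_0$ for a constant $c_0\in(0,1)$. The Toeplitz matrix $T_M(g)$ is the matrix of the form $p\mapsto\int|p|^2g$ on polynomials of degree less than $M$. Constants never depend on $n$, $\eta$ or the model.

From $(k+l)^\lambda\lesssim k^\lambda+l^\lambda$ and Young's inequality, any two power series satisfy
\begin{equation}
|uv|_\cE\lesssim(|u_0|+|u|_\cE)(|v_0|+|v|_\cE).\label{EQ_algebra}
\end{equation}
We also use Fischer's inequality: the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks.

\medskip
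\begin{proof}[Proof of Lemma \ref{L_radius}]
If $\partial^ja$ vanishes at $\omega$ for all $j<m$, then $\sum_k\varphi_ke^{ik\omega}P(k)=P(0)$ whenever $\deg P<m$. Take the minimizer in (\ref{EQ_radius}). The Cauchy-Schwarz inequality gives $1\le|\varphi|_\cE/B_*$, which proves the first statement.

For $K\ge J$, let $P_K$ minimize $\sum_{k\le K}P(k)^2/\lambda_k^2$ subject to $\deg P<J$ and $P(0)=1$. The minimum $\theta_K$ is positive, nondecreasing in $K$, and at most $\sum_k\lambda_k^{-2}$. Hence, the values $P_K(1),\dots,P_K(J)$ are bounded, and a subsequence of the $P_K$'s converges. By Fatou's lemma, $\lim_K\theta_K\ge B_*^{-2}$. Choose $K$ with $\theta_K>B^{-2}$. Put $\varphi_k=P_K(k)/(\theta_K\lambda_k^2)$ for $k\le K$, and $\varphi_k=0$ otherwise. Then $|\varphi|_\cE^2=1/\theta_K<B^2$. The first order conditions give $\sum_k\varphi_kP(k)=P(0)$ whenever $\deg P<J$, so $(1-z)^J$ divides $a$.

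We remove the zeros inside the disc using the classical minimum delay property of minimum phase filters. Suppose that $a=(1-z/\zeta)p$ with $0<|\zeta|<1$, and let $\tilde a=(1-\bar\zeta z)p$. Then
\[
|\zeta|^2|a_k|^2-|\tilde a_k|^2=(1-|\zeta|^2)(|p_{k-1}|^2-|p_k|^2).
\]
Multiply by $\lambda_k^2$ and sum by parts over $k\ge1$. As $\lambda_k$ is nondecreasing, $|\tilde a|_\cE\le|a|_\cE$. After reflecting all such zeros, we have a real polynomial $(1-z)^Jg$ with $g(0)=1$, no zeros in $|z|<1$, and norm less than $B$. Finally, replace $g(z)$ by $g(rz)$ with $r<1$ close to one.
\end{proof}

\subsection{Proof of Theorem \ref{T_main}}

We first prove the upper bounds in Points 3 and 1. We then prove Point 2, and construct a family of models that gives all the remaining lower bounds.

\subsubsection{A Reduction for the Upper Bounds}

Let $x_t:=(Y_{t-1},\dots,Y_{t-n})^T$, let $X$ have rows $x_1^T,\dots,x_n^T$, and let $\Lambda:=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. Define
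\[
V_t:=n\tau\Lambda^2+\sum_{s=1}^tx_sx_s^T,\qquad H_n:=\sum_{t=1}^nx_t^TV_t^{-1}x_t.
\]
For the constrained estimator, $\tau$ is only a device in the proof.

\begin{lemma}\label{L_reduction}
Let $n^{-\gamma}\lesssim\tau\to0$. Suppose that, uniformly over a subclass of $\cM(B)$ and for large $n$,
\begin{enumerate}
\item[(i)] there is a $\beta\in\cE_{\lfloor n/2\rfloor}(\bar B)$ with $\int|\varphi-\beta|^2f\lesssim\tau$;
\item[(ii)] $\E H_n\lesssim n\tau$.
\end{enumerate}
Then both losses of $b_n$ and $b_{n,\tau}$ are $O_p(\tau)$, uniformly over the subclass.
\end{lemma}

\begin{proof}
Put $\rho_t:=X_t(\varphi-\beta)$ and $\xi_t:=Y_t-X_t(\beta)=\varepsilon_t+\rho_t$, so that $\E\rho_t^2\lesssim\tau$. We follow the recursion of Lai and Wei (1982). With $S_t:=\sum_{s=1}^tx_s\varepsilon_s$, we have $S_t^TV_t^{-1}S_t\le\sum_{s=1}^t\varepsilon_s^2$, which is integrable. Since $V_t$ is known at time $t-1$ and $V_t\succeq V_{t-1}$,
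\[
\E S_t^TV_t^{-1}S_t\le\E S_{t-1}^TV_{t-1}^{-1}S_{t-1}+\sigma^2\E x_t^TV_t^{-1}x_t.
\]
Also $XV_n^{-1}X^T\preceq I$. Hence, $W^2:=\xi^TXV_n^{-1}X^T\xi$ satisfies $\E W^2\le2\E H_n+2n\E\rho_1^2\lesssim n\tau$.

Let $\Delta$ be the estimator minus $\beta$, and let $U^2:=\Delta^TV_n\Delta$. For $b_n$, comparison with $\beta$ gives $|X\Delta|_2^2\le2\xi^TX\Delta$, so $U^2\le2WU+4n\tau\bar B^2$. For $b_{n,\tau}$, we have $V_n\Delta=X^T\xi-V_0\beta$, so $U\le W+(n\tau)^{1/2}\bar B$. In both cases $U^2=O_p(n\tau)$. This gives $R_n=O_p(\tau)$.

For the Euclidean loss, note that $|\varphi-\beta|_2^2\lesssim\tau$ because $f\ge c_0$. It remains to show that, with probability going to one uniformly,
\begin{equation}
|b|_2^2\lesssim n^{-1}b^TV_nb\quad\text{for all }b\in\mathbb R^n.\label{EQ_design}
\end{equation}
Let $\mathbb P_n$ denote the average over $n/2<t\le n$. We have $b(L)\xi_t=(1-\beta(L))X_t(b)$. The filter $1-\beta$ has degree at most $n/2$ and bounded $\ell_1$ norm. By Young's inequality,
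\begin{equation}
n^{-1}|Xb|_2^2\gtrsim\mathbb P_n(b(L)\xi_t)^2\ge\tfrac12\mathbb P_n(b(L)\varepsilon_t)^2-\mathbb P_n(b(L)\rho_t)^2.\label{EQ_filter}
\end{equation}
Let $\alpha_k:=(1+\tau\lambda_k^2)^{-1}$, so that $\sum_k\alpha_k\lesssim\tau^{-1/(2\lambda)}$. Let $N(b):=\sum_kb_k^2/\alpha_k=|b|_2^2+\tau|b|_\cE^2$. The variables $w_{kl}:=\mathbb P_n\varepsilon_{t-k}\varepsilon_{t-l}-\sigma^21_{\{k=l\}}$ are averages of uncorrelated centered terms, so $\E w_{kl}^2\lesssim1/n$. By the Cauchy-Schwarz inequality, simultaneously for all $b$,
\begin{align*}
\left|\mathbb P_n(b(L)\varepsilon_t)^2-\sigma^2|b|_2^2\right|&\le N(b)\Big(\sum_{k,l}\alpha_k\alpha_lw_{kl}^2\Big)^{1/2}=N(b)\,O_p\big(\tau^{-1/(2\lambda)}n^{-1/2}\big),\\
\mathbb P_n(b(L)\rho_t)^2&\le N(b)\sum_k\alpha_k\mathbb P_n\rho_{t-k}^2=N(b)\,O_p\big(\tau^{1-1/(2\lambda)}\big).
\end{align*}
Both factors are $o_p(1)$, because $\lambda>1/2$ and $\tau^{-1/(2\lambda)}\lesssim n^{1/(2\lambda+1)}$. Substitution in (\ref{EQ_filter}) gives (\ref{EQ_design}).
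\end{proof}

\medskip
We verify (ii) by means of determinants. First,
\begin{equation}
x_t^TV_t^{-1}x_t=1-\frac{\det V_{t-1}}{\det V_t}\le\min\left\{1,\ln\frac{\det V_t}{\det V_{t-1}}\right\}.\label{EQ_leverage}
\end{equation}
Moreover, $\det V_t/\det V_0=\det G_t$, where $G_t$ is the leading $t\times t$ block of $G:=I+XV_0^{-1}X^*$. Suppose that $X$ is built from a stationary process, possibly complex valued, with spectral density at most $g$. Then Jensen's inequality gives
\begin{equation}
\E\ln\det G\le\cD(g):=\ln\det\left(I+\tau^{-1}\Lambda^{-1}T_n(g)\Lambda^{-1}\right).\label{EQ_jensen}
\end{equation}
Split the lags into blocks $[M,2M)$, where $M\le n$ runs over the powers of two. Put $s_M:=C\tau^{-1}M^{-2\lambda}$ for a large enough constant $C$. Fischer's inequality and comparison with an integral give, respectively,
\begin{equation}
\cD(g)\le\sum_M\ln\det T_M(1+s_Mg),\qquad\sum_MM\ln(1+s_Mx)\lesssim(x/\tau)^{1/(2\lambda)}\quad(x>0).\label{EQ_dyadic}
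\end{equation}

\subsubsection{The Upper Bound with a Margin}

Let $\tau=r_n(\eta)$ and $\bar f:=\eta^{-2}$, so that $c_0\le f\le\bar f$. As $\kappa<\lambda$, we have $n^{-\gamma}\lesssim\tau\lesssim n^{-c}$ for some $c>0$. Let $\beta$ be $\varphi$ truncated at lag $\lfloor n/2\rfloor$. Then $\int|\varphi-\beta|^2f\lesssim\bar fn^{-2\lambda}=(n\eta^{1/\lambda})^{-2\lambda}$. This is $O(\tau)$, because $2\lambda>\gamma$ and $n\eta^{1/\lambda}\ge n^{1-\kappa/\lambda}$. Hence, (i) holds.

The determinant of $T_M(f)$ is the product of the linear prediction variances based on $0,1,\dots,M-1$ lags. Truncating $\varphi$ shows that the variance based on $k-1$ lags is at most $1+C\bar fk^{-2\lambda}$. Therefore, $\ln\det T_M(f)\lesssim\bar f^{1/(2\lambda)}$. If $M\ge\bar f^{1/(2\lambda)}$, the eigenvalues $e_i\in[c_0,\bar f]$ of $T_M(f)$ then satisfy $\sum_i\ln(e_i/c_0)\lesssim M$. The function $y\mapsto\ln(1+s_Me^y)$ is convex. Bounding it by its chord on $[\ln c_0,\ln\bar f]$, we obtain
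\[
\ln\det T_M(1+s_Mf)\le M\ln(1+s_M)+\frac{CM}{\ln\bar f}\ln(1+s_M\bar f).
\]
A block with $M<\bar f^{1/(2\lambda)}$ contributes at most $M\ln(1+s_M\bar f)\lesssim M\ln n$. By (\ref{EQ_leverage})--(\ref{EQ_dyadic}),
\[
\E H_n\lesssim\bar f^{1/(2\lambda)}\ln n+\tau^{-1/(2\lambda)}+\frac{(\bar f/\tau)^{1/(2\lambda)}}{\ln\bar f}\lesssim\frac{(\bar f/\tau)^{1/(2\lambda)}}{\ln\bar f}\asymp n\tau.
\]
Lemma \ref{L_reduction} now gives the upper bounds in Point 3.

\subsubsection{The Upper Bound Below the Critical Radius}

Let $B<B_*$ and $\tau=n^{-\gamma}$. The spectral density need not be uniformly bounded. We show that its peaks are controlled by a bounded number of unit roots.

\begin{lemma}\label{L_roots}
For each $\varphi\in\cE(B)$ there is a polynomial $q=\prod_\nu q_\nu$, with a bounded number of factors, that has the following properties. Each $q_\nu$ is monic, has degree at most $m-1$, and has all its zeros on the unit circle. We have $1/q=\sum_\nu p_\nu/q_\nu$ for polynomials $p_\nu$ of bounded degree and with bounded coefficients. Moreover, $|q|\lesssim|a|$ on the circle, and $\int|q|^{-1/\lambda}\lesssim1$. All bounds are uniform in $\varphi$.
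\end{lemma}

\begin{proof}
As $m-1<\lambda-1/2$, the set $\cE(B)$ is compact in $C^{m-1}$ of the circle. Hence, it is enough to obtain uniform bounds in a neighborhood of a given $a^\circ=1-\varphi^\circ$ with $\varphi^\circ\in\cE(B)$. If $a^\circ$ has no zero on the circle, take a single factor $q_1=p_1=1$. Otherwise, by Lemma \ref{L_radius}, each zero has a first nonvanishing derivative $c_\nu$, of some order $j_\nu\le m-1$. The zeros are thus isolated and finite in number. Choose small disjoint closed arcs $I_\nu$ around them. For all $a$ in a small neighborhood of $a^\circ$, we have $|\partial^{j_\nu}a-c_\nu|\le|c_\nu|/2$ on $I_\nu$, and $|a|\gtrsim1$ outside the arcs.

Fix an arc, write $j=j_\nu$, and set $u_0:=a$, as a function of $\omega$. For $l=1,\dots,j$, let $\omega_l$ minimize $|u_{l-1}|$ on $I_\nu$, and define the continuous divided difference
\[
u_l(\omega):=\frac{u_{l-1}(\omega)-u_{l-1}(\omega_l)}{\omega-\omega_l}.
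\]
The choice of $\omega_l$ gives $|\omega-\omega_l||u_l|\le2|u_{l-1}|$ on $I_\nu$. By the Hermite-Genocchi formula, $j!u_j(\omega)$ is an average of values of $\partial^ja$ on $I_\nu$. Its modulus is therefore at least $|c_\nu|/2$. It follows that $\prod_l|\omega-\omega_l|\lesssim|a|$ on $I_\nu$. With $q_\nu:=\prod_l(z-e^{i\omega_l})$, this gives $|q|\lesssim|a|$ on the circle.

The zeros of different factors lie in fixed disjoint compact sets, so the partial fraction coefficients are bounded. Hence, $|q|^{-1}\lesssim\sum_\nu|q_\nu|^{-1}$. Finally, $|q_\nu|^{-1/\lambda}\le\sum_l|z-e^{i\omega_l}|^{-j/\lambda}$, which has bounded integral because $j<\lambda$.
\end{proof}

\medskip
Truncating $\varphi$ would move the near unit roots, and the resulting error would not be uniformly bounded. Instead, we subtract from $a$ a multiple of $q$.

\begin{lemma}\label{L_approx}
Requirement (i) of Lemma \ref{L_reduction} holds over $\cM(B)$.
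\end{lemma}

\begin{proof}
Fix $\gamma'\in(\gamma,1)$ and a smooth $\chi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,\gamma]$ and one on $[\gamma',\infty)$. Put $\chi_k:=\chi(\ln k/\ln n)$ for $k\ge1$, and $\chi_k:=0$ for $k\le0$. For a power series $u$, write $u^\chi:=\sum_k\chi_ku_kz^k$. For fixed $l\ge1$, the backward difference $\nabla^l\chi_k$ is $O(k^{-l}/\ln n)$. It vanishes unless $n^\gamma\le k\le n^{\gamma'}+l$.

Fix a factor $q_\nu$, with zeros $\zeta_1,\dots,\zeta_j$. The operator $D_\zeta u:=(u-u(\zeta))/(z-\zeta)$ has $(D_\zeta u)_k=\sum_{l>k}u_l\zeta^{l-k-1}$. For $S\subset\{1,\dots,j\}$, put $g_S:=(\prod_{l\in S}D_{\zeta_l})a$. The Cauchy-Schwarz inequality for the first division, and summation for the later ones, give
\begin{equation}
|(g_S)_k|\lesssim(k+1)^{|S|-1/2-\lambda}\qquad(S\neq\emptyset).\label{EQ_quotient}
\end{equation}
The sums converge absolutely because $j<\lambda-1/2$, and the order of the divisions is immaterial. Write $g_\nu:=g_{\{1,\dots,j\}}$. Then
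\[
|g_\nu^\chi|_2^2\lesssim n^{-2\gamma(\lambda-j)}\le n^{-\gamma}.
\]
For $j=0$ this follows directly from $|a|_\cE\le B$.

Expand $\chi_{k-s}=\sum_l\binom sl(-1)^l\nabla^l\chi_k$. With $q_\nu^{(l)}$ denoting the derivative in $z$, we obtain
\[
(q_\nu g_\nu^\chi)_k=\sum_{l=0}^j(-1)^l\,\nabla^l\chi_k\left(\frac{q_\nu^{(l)}g_\nu}{l!}\right)_{k-l}.
\]
By the product rule, $q_\nu^{(l)}g_\nu/l!$ differs from $\sum_{|S|=l}g_S$ by a polynomial of degree less than $j$. Hence, for large $n$, the term with $l=0$ is $\chi_ka_k$. By (\ref{EQ_quotient}), the other terms are $O(k^{-1/2-\lambda}/\ln n)$. Therefore, $q_\nu g_\nu^\chi=a^\chi+e_\nu$, where $e_\nu$ is a polynomial of degree at most $n^{\gamma'}+m$ with
\[
e_\nu(0)=0,\qquad|e_\nu|_\cE^2\lesssim(\ln n)^{-2}\sum_{k\le n}k^{-1}\to0.
\]

Put $u:=\sum_\nu p_\nu g_\nu^\chi$. Since $\sum_\nu p_\nu q/q_\nu=1$, we have $qu=a^\chi+e$ with $e:=\sum_\nu p_\nu(q/q_\nu)e_\nu$. Define $\beta$ by $1-\beta=a-qu=(a-a^\chi)-e$. It has no constant term, its degree is $n^{\gamma'}+O(1)$, and $|\beta|_\cE\le B+o(1)$ uniformly, by (\ref{EQ_algebra}). Moreover,
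\[
\int|\varphi-\beta|^2f\le\int|u|^2|q/a|^2\lesssim|u|_2^2\lesssim n^{-\gamma}.
\]
If the coefficients of $\beta$ are complex, replace them by their real parts. This increases neither $|\beta|_\cE$ nor $\E|X_t(\varphi-\beta)|^2$.
\end{proof}

\begin{lemma}\label{L_leverage}
Requirement (ii) of Lemma \ref{L_reduction} holds over $\cM(B)$.
\end{lemma}

\begin{proof}
Let $d:=\deg q$, which is bounded. We first show that, if $p$ has degree at most $d$, $|p(0)|=1$, and no zeros in $|z|<1$, then
\begin{equation}
\ln\det T_M(|p|^2)\lesssim\ln(M+1).\label{EQ_MAdet}
\end{equation}
Let $[Q_1\ Q_2]$ be the $M\times(d+M)$ matrix that applies the filter $p(L)$, where $Q_2$ is square and triangular with diagonal $p(0)$. The determinant in (\ref{EQ_MAdet}) is
\[
\det(Q_1Q_1^*+Q_2Q_2^*)=\det\left(I_d+(Q_2^{-1}Q_1)^*Q_2^{-1}Q_1\right).
\]
The entries of $Q_1$ are at most $2^d$ in modulus. Those of $Q_2^{-1}$ are Taylor coefficients of $1/p$, and are at most $(M+1)^d$ in modulus. This proves (\ref{EQ_MAdet}).

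Next, we move the unit roots slightly outside the circle. Let $r:=1-1/n$ and $\tilde q(z):=q(rz)$. On the circle, $|1-rz|^2=(1-r)^2+r|1-z|^2$. Hence, $|q|^2\le r^{-d}|\tilde q|^2$ and $|\tilde q|\ge n^{-d}$. The stationary process $\tilde Y:=\tilde q(L)^{-1}q(L)Y$ has spectral density at most $C|\tilde q|^{-2}$. Build $\tilde X$ and $\tilde G$ from $\tilde Y$ in the way that $X$ and $G$ are built from $Y$. Let $Q$ and $\tilde Q$ be the $(n-d)\times n$ matrices that apply $q(L)$ and $\tilde q(L)$ at times $d+1,\dots,n$. Then $QX=\tilde Q\tilde X$ and $QQ^*\preceq r^{-d}\tilde Q\tilde Q^*$.

Placing the first $d$ rows of the identity above $Q$ gives a triangular matrix whose determinant has modulus one. By Fischer's inequality,
\[
\frac{\det G}{\det G_d}\le\det(QGQ^*)\le r^{-dn}\det(\tilde Q\tilde G\tilde Q^*)\le r^{-dn}\det(\tilde Q\tilde Q^*)\det\tilde G.
\]
The last step uses $\tilde G\succeq I$ and interlacing of eigenvalues. In (\ref{EQ_leverage}), bound the first $d$ terms by one and the others by the logarithm. Using (\ref{EQ_jensen}) and (\ref{EQ_MAdet}), we find that $\E H_n\le C\ln n+\cD(C|\tilde q|^{-2})$.

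It remains to bound the blocks in (\ref{EQ_dyadic}). Let $0<s\lesssim n$. By the Fej\'er-Riesz theorem, $|\tilde q|^2+s=e^\theta|p|^2$, with $p$ as in (\ref{EQ_MAdet}). As $\int\ln|\tilde q|=\int\ln|p|=0$, we have $\theta=\int\ln(1+s|\tilde q|^{-2})$. For $d<M\le n$, apply Fischer's inequality in the basis $\tilde q,z\tilde q,\dots,z^{M-d-1}\tilde q,z^{M-d},\dots,z^{M-1}$. This gives
\[
\ln\det T_M(1+s|\tilde q|^{-2})\le\ln\det T_{M-d}(e^\theta|p|^2)+d\ln(1+sn^{2d})\le M\theta+C\ln n.
\]
For $M\le d$ the final bound is immediate. Summing over the blocks,
\[
\E H_n\lesssim\tau^{-1/(2\lambda)}\int|\tilde q|^{-1/\lambda}+\ln^2n\lesssim n^{1/(2\lambda+1)}=n\tau,
\]
by Lemma \ref{L_roots}.
\end{proof}

\medskip
Lemmas \ref{L_reduction}, \ref{L_approx} and \ref{L_leverage} give the upper bounds in Point 1.

\subsubsection{Impossibility Above the Critical Radius}

We prove Point 2. Fix $B'\in(B_*,B)$ and apply Lemma \ref{L_radius} with radius $B'$ and $J=2n+1$. For $r<1$ close to one, $a_r:=(1-rz)^Jg$ has $|a_r|_\cE<B'$. Let $p:=1+\delta z(1-z)$. By (\ref{EQ_algebra}), we can fix $\delta\in(0,1/4]$, independently of $n$ and $r$, so that $|pa_r|_\cE\le B$. With $N(0,1)$ innovations, $a_r$ and $pa_r$ define two models in $\cM(B)$. Their first coefficients differ by $\delta$.

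Let $T:=T_J(|a_r|^{-2})$ and $T':=T_J(|pa_r|^{-2})$. The smallest eigenvalue $\theta_r$ of $T$ diverges as $r\uparrow1$. Otherwise, compactness and Fatou's lemma would give a nonzero polynomial $u$ of degree less than $J$ with $\int|u|^2|1-z|^{-2J}<\infty$, which is impossible. The conditional variance of $Y_{n+1}$ given the sample is at least $\theta_r$. This proves the second statement.

Let $\epsilon>0$. We have $p(1)=1$, and $|a_r|^{-2}$ stays bounded outside any neighborhood of $z=1$. Hence, $\big||pa_r|^{-2}-|a_r|^{-2}\big|\le\epsilon|a_r|^{-2}+C_{\epsilon,n}$ for all $r$. The operator norm of $T^{-1/2}T'T^{-1/2}-I$ is then at most $\epsilon+C_{\epsilon,n}/\theta_r$. With $n$ fixed, the total variation distance between the two laws of the sample therefore goes to zero as $r\uparrow1$. No estimate is at distance less than $\delta/2$ from both first coefficients. The first statement follows with $c=\delta/2$.

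\subsubsection{Transfer Functions that Are Small on an Arc\label{S_flat}}

Our construction is a quantitative version of a classical one for outer functions that are smooth up to the boundary (cf.\ Carleson, 1952). A zero of high order absorbs the singular behavior of the conjugate function.

\begin{lemma}\label{L_flat}
Let $B>B_*$ and $\kappa>0$. There is a $B_1<B$ with the following property. For large $n$ and $n^{-\kappa}\le\eta\le1/2$, there are a number $w\le1$ with $w\asymp1/\ln(1/\eta)$, and a real polynomial $\psi$ of degree at most $n$, with $\psi(0)=1$ and no zeros in $|z|\le1$, such that $a:=1/\psi$ satisfies
\[
|a|_\cE\le B_1,\qquad|a|\ge2\eta\ \text{ for }|z|\le1,\qquad|a(e^{i\omega})|\lesssim\eta\ \text{ for }|\omega|\le2w.
\]
\end{lemma}

\begin{proof}
If $\eta$ exceeds a fixed constant, take $\psi=1$ and $w=1$. Hence, we can assume that $\eta$ is small. Fix $B_*<B'<B''<B_1<B$. Let $j_0:=\lceil\lambda\rceil$, so that $|u|_\cE\lesssim\|u\|_{C^{j_0}}$ for any power series $u$. Take $g$ from Lemma \ref{L_radius} with radius $B'$ and $J:=5j_0+3$. For a large $\ell$ and a constant $c_1\in(0,1/2]$, both chosen below, put
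\[
w:=c_1/\ell,\qquad A(z):=(1-(1-w)z)^Jg(z),\qquad y:=|\omega|+w.
\]
For large $\ell$, we have $|A|_\cE<B'$, $|A|\asymp y^J$, and $|\partial^jA|\lesssim y^{J-j}$ for $j\le j_0$.

Let $\chi:\mathbb R\to[0,1]$ now be smooth and even, equal to one on $[-1,1]$ and to zero outside $(-2,2)$. For $\epsilon\in(0,1)$, define
\begin{equation}
v_0:=-\ell\chi\Big(\frac\omega{2w}\Big),\qquad x:=2\ell\Big[(1+\epsilon)\chi\Big(\frac\omega w\Big)-1\Big],\qquad v_1:=\frac12\ln\frac{1+e^x}{1+e^{-2\ell}}.\label{EQ_v}
\end{equation}
The function $v_1$ is only needed for Point 4. It is nonnegative and vanishes for $|\omega|\ge2w$. Let $v$ be either $v_0$ or $v_0+v_1$. Then $v$ is even and supported in $[-4w,4w]$. Also $v\le1$, and $|\partial^jv|\lesssim\ell^{j+1}w^{-j}$ for each $j\ge0$. Until $c_1$ is fixed, the constants do not depend on $c_1$, $\ell$ or $\epsilon$.

With $\hat v_k$ denoting the Fourier coefficients, define
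\[
F_v(z):=2\sum_{k\ge1}\hat v_kz^k=\frac1{2\pi}\int_{-\pi}^\pi\frac{2z}{e^{it}-z}v(t)\,dt.
\]
This series has real coefficients and $F_v(0)=0$. On the circle, $\mathrm{Re}\,F_v=v-\int v$. As $\int|v|\lesssim c_1$, we have $|e^{F_v}|\asymp e^v\lesssim1$.

For $|\omega|\ge8w$, the integral formula gives $|\partial^jF_v|\lesssim c_1|\omega|^{-j-1}$. For all $\omega$, the series gives
\[
|\partial^jF_v|\lesssim\|\partial^{j+1}v\|_\infty\lesssim\ell^{j+2}w^{-j-1}\le c_1w^{-2j-3}.
\]
Together, these imply that $|\partial^jF_v|\lesssim c_1y^{-2j-3}$. By the chain rule, $|\partial^j(e^{F_v}-1)|\lesssim c_1y^{-5j-3}$. By the product rule and the choice of $J$, $\|A(e^{F_v}-1)\|_{C^{j_0}}\lesssim c_1$. Fix $c_1$ so small that
\begin{equation}
a^0:=Ae^{F_{v_0}}\quad\text{and}\quad a^1:=Ae^{F_{v_0+v_1}}\quad\text{satisfy}\quad|a^0|_\cE,\ |a^1|_\cE\le B''.\label{EQ_twoNorms}
\end{equation}

We have $|a^0|\asymp y^Je^{v_0}$. This is at least of order $w^Je^{-\ell}$ everywhere, and exactly of that order for $|\omega|\le2w$. Choose $\ell$ to solve $w^Je^{-\ell}=C_1\eta$, with $C_1\ge1$ so large that $|a^0|\ge3\eta$ on the circle. Then $e^\ell\le1/\eta$, and $\ell/\ln(1/\eta)\to1$ as $\eta\to0$.

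Finally, let $\psi$ be the Taylor polynomial of $1/a^0$ of degree $n$. Each fixed derivative of $1/a^0$ is bounded by a multiple of $e^\ell$ times a power of $\ell$, so it is $O(n^{\kappa+1})$. Hence, $\|\psi-1/a^0\|_{C^{j_0}}$ goes to zero faster than any power of $n$. As $a^0$ is bounded in $C^{j_0}$, so does $\|a^0\psi-1\|_{C^{j_0}}$. By the maximum principle, $\psi$ has no zeros in the closed disc, and
\begin{equation}
a=1/\psi=(1+\varrho)a^0,\qquad\varrho(0)=0,\qquad\|\varrho\|_{C^{j_0}}\to0.\label{EQ_rho}
\end{equation}
The lemma follows from (\ref{EQ_algebra}), (\ref{EQ_twoNorms}) and (\ref{EQ_rho}).
\end{proof}

\subsubsection{The Lower Bounds on the Rates}

For Point 3, take $a$, $\psi$ and $w$ from Lemma \ref{L_flat}. For Point 1, take $a=\psi=1$, $w=1$, $\eta=1/2$ and $B_1=0$, and note that $r_n(1/2)\asymp n^{-\gamma}$. For a small constant $c_2>0$, set
\[
M:=\left\lceil\left(\frac n{\eta^2w}\right)^{1/(2\lambda+1)}\right\rceil,\qquad D:=\left\lfloor\frac{Mw}{2\pi}\right\rfloor,\qquad\delta^2:=\frac{c_2M}n.
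\]
Both $Mw$ and $n/M$ grow at least as a power of $n$, the latter because $\kappa<\lambda$. Also $\delta^2w\asymp c_2r_n(\eta)$.

\paragraph{The Models}
Let $\phi:\mathbb R\to[0,1]$ be smooth, supported in $(0,3)$, and equal to one on $[1,2]$. Summation by parts shows that $\Phi(\omega):=M^{-1}\sum_k\phi(k/M)e^{ik\omega}$ satisfies $|\Phi(\omega)|\lesssim(1+M|\omega|)^{-p}$ on $[-\pi,\pi]$, for every fixed $p$. For $\theta\in\{-1,0,1\}^D$, define
\[
u_\theta(e^{i\omega}):=\delta\sum_{j=1}^D\theta_j\left[\Phi(\omega-2\pi j/M)+\Phi(\omega+2\pi j/M)\right].
\]
This is a real polynomial in $z$ of degree at most $3M$, with no constant term. Its $k^{th}$ coefficient is $2\delta M^{-1}\phi(k/M)\sum_j\theta_j\cos(2\pi jk/M)$. Orthogonality of the cosines over a period, and the decay of $\Phi$ with $p$ large, give
\begin{equation}
|u_\theta|_2^2\asymp\delta^2|\theta|_2^2/M,\qquad\|u_\theta\|_\infty\lesssim\delta,\qquad|u_\theta|\lesssim\delta\eta w\ \text{ for }|\omega|\ge2w.\label{EQ_bumps}
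\end{equation}
In particular, $|au_\theta|_2^2\lesssim\eta^2\delta^2w$. For $K\ge6M$, we have
\[
\sum_{k\ge K}|(au_\theta)_k|^2\le\|u_\theta\|_\infty^2\sum_{k\ge K/2}|a_k|^2.
\]
Multiply by $K^{2\lambda}$ and sum over $K=6M,12M,24M,\dots$ to deduce that
\[
|au_\theta|_\cE^2\lesssim M^{2\lambda}\eta^2\delta^2w+\delta^2|a|_\cE^2\lesssim c_2.
\]
Hence, for small $c_2$ and large $n$, the transfer function $a(1+u_\theta)$, with $N(0,1)$ innovations, defines a model in $\cM(B,\eta)$.

By the Varshamov-Gilbert bound (Tsybakov, 2009, Lemma 2.9), there is a set $\Theta\subset\{0,1\}^D$ with at least $2^{D/8}$ elements, any two of which differ in at least $D/8$ entries.

\paragraph{The Testing Problem}
Let $Z_t:=a(L)Y_t$, so that $Y_t=\psi(L)Z_t$ and $(1+u_\theta(L))Z_t=\varepsilon_t$. The sample is a function of $Z:=(Z_{1-2n},\dots,Z_n)$, and this function does not depend on $\theta$. We can thus suppose that $Z$ is observed. Its law $P_\theta$ is Gaussian with covariance $T_{3n}(|1+u_\theta|^{-2})$, whose eigenvalues $e_i$ lie in $[4/9,4]$. The Kullback-Leibler divergence of $P_\theta$ from $P_0$ is
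\[
\frac12\sum_i(e_i-1-\ln e_i)\lesssim\sum_i(e_i-1)^2\le3n\int\left(|1+u_\theta|^{-2}-1\right)^2\lesssim n|u_\theta|_2^2\lesssim c_2D.
\]
Fano's inequality states that, if these divergences are at most $\mathcal K$, every rule for selecting $\theta\in\Theta$ has average error probability at least $1-(\mathcal K+\ln2)/\ln|\Theta|$. For small $c_2$ and large $n$, this is at least $3/4$.

If $a=1$, the squared Euclidean distance between any two coefficient vectors is at least of order $\delta^2w$, by (\ref{EQ_bumps}). Selecting the vector nearest to the estimate proves the Euclidean lower bound in Point 1.

\paragraph{The Conditional Mean}
Under $P_\theta$, the conditional mean $X_t(\varphi)$ equals $X_t^\theta:=Y_t-Z_t-u_\theta(L)Z_t$. For $1\le t\le n$, this is a function of $Z$. Let $\theta'\ne\theta$ be in $\Theta$. Under $P_\theta$, the vector $X^{\theta'}-X^\theta$ is centered Gaussian with covariance $\Sigma=T_n(|u_{\theta-\theta'}|^2|1+u_\theta|^{-2})$. By (\ref{EQ_bumps}), $\mathrm{Trace}(\Sigma)\gtrsim n\delta^2w$, and the largest eigenvalue satisfies $\|\Sigma\|\lesssim\delta^2$.

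The squared norm of a $N(0,\Sigma)$ vector is below $\mathrm{Trace}(\Sigma)/2$ with probability at most $\exp\{-\mathrm{Trace}(\Sigma)/(16\|\Sigma\|)\}$ (Laurent and Massart, 2000, Lemma 1). Hence, for some $c>0$,
\[
P_\theta\left(\min_{\theta'\ne\theta}\frac1n|X^{\theta'}-X^\theta|_2^2<c\delta^2w\right)\le2^De^{-cnw}\to0,
\]
because $D=o(nw)$. Outside this event, $R_n<c\delta^2w/4$ implies that $X^\theta$ is the candidate nearest to $\hat X$. Therefore, $P_\theta(R_n\ge c\delta^2w/4)\ge3/4-o(1)$ for some $\theta$. This completes Points 1 and 3.

\subsubsection{Two Models with Identical Samples}

We prove Point 4. The second model comes from the classical description of the extensions of a finite covariance sequence by Schur functions (e.g., Simon, 2005). The task is to choose the extension so that it stays in the ellipsoid.

Choose $\kappa'$ and $\epsilon\in(0,1)$ with $\lambda<(1-\epsilon)\kappa'$ and $(1+\epsilon)\kappa'<\kappa$. Run the construction of Section \ref{S_flat} with $\eta=n^{-\kappa'}$, so that $e^{-\ell}=n^{-\kappa'+o(1)}$. The first model has transfer function $a=1/\psi$ and $N(0,1)$ innovations.

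With $x$ as in (\ref{EQ_v}), let $s$ and $h$ be the outer functions, positive at zero, whose moduli on the circle satisfy
\[
|s|^2=\frac{e^x}{1+e^x},\qquad|h|^2=\frac1{1+e^x}=1-|s|^2.
\]
Explicitly, $s=\exp(\int\ln|s|+F_{\ln|s|})$, and similarly for $h$. Note that $h(0)/h=e^{F_{v_1}}$. The second model has $N(0,h(0)^2)$ innovations and transfer function
\[
\tilde a:=a\,(1-z^{3n}s)\,\frac{h(0)}h=(1+\varrho)\left(a^1-z^{3n}sa^1\right).
\]
This function has real coefficients, equals one at zero, and has no zeros in $|z|\le1$.

\paragraph{Equality in Distribution}
Under the second model, $Z_t=a(L)Y_t$ has spectral density
\[
\frac{1-|s|^2}{|1-z^{3n}s|^2}=1+2\,\mathrm{Re}\sum_{j\ge1}(z^{3n}s)^j.
\]
Its variance is one, and its autocovariances at lags $1,\dots,3n-1$ vanish. Thus $Z_{1-2n},\dots,Z_n$ are i.i.d.\ $N(0,1)$ under both models. As $Y_t=\psi(L)Z_t$, the two samples have the same distribution.

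\paragraph{Separation}
We have $0\le v_1\le\epsilon\ell+1$, with support in $[-2w,2w]$, and $v_1\ge\epsilon\ell-1$ on $[-w,w]$. Hence,
\[
\epsilon c_1/\pi-o(1)\le\int v_1\le2\epsilon c_1/\pi+o(1).
\]
The first coefficients of $\tilde a$ and $a$ differ by $2\int v_1\cos\omega$, which is at least $\int v_1$ for large $n$. Also $\ln h(0)^2=-2\int v_1+o(1)$. Since $c_1\le1/2$, the variance $h(0)^2$ is eventually at least $1/2$, and it is bounded away from one.

\paragraph{Membership of the Class}
On the circle, (\ref{EQ_v}) gives
\[
|sa^1|=h(0)|a^0|e^{x/2}\lesssim e^{v_0+x/2}\le e^{-(1-\epsilon)\ell}.
\]
Each fixed derivative of the analytic logarithm of $sa^1$ is bounded by a multiple of a power of $\ell$. Hence, $\|sa^1\|_{C^{j_0}}\le n^{-(1-\epsilon)\kappa'+o(1)}$. Using $(3n+k)^\lambda\lesssim n^\lambda(1+k)^\lambda$, we obtain
\[
|z^{3n}sa^1|_\cE\lesssim n^\lambda\|sa^1\|_{C^{j_0}}\to0.
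\]
By (\ref{EQ_algebra}), (\ref{EQ_twoNorms}) and (\ref{EQ_rho}), $|\tilde a|_\cE\le B''+o(1)<B$. Finally, on the circle, $|1-z^{3n}s|\ge1-|s|\ge|h|^2/2$. Therefore,
\[
|\tilde a|\gtrsim\eta|h|\gtrsim\eta e^{-\epsilon\ell}\ge n^{-(1+\epsilon)\kappa'}.
\]
The bound extends to the disc by the minimum principle. Both models thus belong to $\cM(B,n^{-\kappa})$ for large $n$. This completes the proof of the theorem.

\subsection{Proof of Corollary \ref{C_margin}}

If $\kappa<\lambda$, then $r_n(n^{-\kappa})\to0$ and Point 3 applies. If $\kappa>\lambda$, the claim for the Euclidean loss follows at once from Point 4. Suppose that $R_n\to0$ in probability under both sequences of models in Point 4. Then $n^{-1}\sum_t(Y_t-\hat X_t)^2-\sigma^2\to0$ in probability under both. The statistic $n^{-1}\sum_t(Y_t-\hat X_t)^2$ has the same law under the two models, while their variances differ by at least $c$. This is a contradiction.

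\end{document}
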